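# Behavioral pricing of swing options with a risk-averse buyer: arbitrary demand curves and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** The seller of a swing option looks for the lowest strike price at which the buyer's optimal exercise leaves an acceptable risk. We study this bilevel problem on scenario trees with day-ahead nomination. The buyer maximizes a strictly concave expected utility, or a spectral acceptability functional other than the expectation, such as the average value-at-risk. We show that spot price risk can make such a buyer carry out any computation. For every function on a grid of strikes, given by a Boolean circuit, there is a tree of polynomial size on which the demand of a given day follows this function, with arbitrarily high probability and accuracy. One tree serves all strictly concave utilities at once. We then prove that finding the minimal acceptable strike is NP-hard for each of these buyers. This holds for optimistic and pessimistic tie-breaking, and for a seller who holds a fixed cash flow and uses the average value-at-risk at any fixed level below one. The acceptable strikes can have a number of connected components that is exponential in the number of scenarios. These are worst-case results: the data have polynomially many digits, and the buyer optimizes exactly.

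## 1 Introduction

### 1.1 Swing options and their behavioral price

A swing option lets its holder nominate, day by day, a quantity of energy to be bought at a fixed strike price. The daily quantities and their total are bounded above and below. The strike affects the seller twice, since it sets the revenue per unit and also changes the quantities ordered.

Broussev and Pflug [2] and Kovacevic and Pflug [9] model this interaction as a stochastic bilevel program. Gross and Pflug [5] add the seller's portfolio and give a Newton-type algorithm for the minimal acceptable strike. Their method exploits the fact that only one number passes from the upper level [UL] to the lower level [LL]. They also observe that the acceptable strikes may form a disconnected set.

### 1.2 The risk attitude of the buyer

The buyer in [5] maximizes expected profit. This is a default, adopted because the seller rarely knows the buyer's preferences, and Remark 3 of that paper regards it as easy to relax. Swing options are largely bought as protection against risk, so the relaxation matters.

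Two questions arise. What does risk aversion tell the seller about demand as a function of the strike? And for which risk-averse buyers can the price be computed efficiently? One might expect favorable answers, because the buyer solves a convex problem with box constraints and one cumulative constraint per scenario.

### 1.3 Related work

Linear bilevel programming is NP-hard [7]. The closest earlier result is due to Sugishita and Carvalho [15]. They prove NP-completeness with a single [UL] variable, as was shown independently in [8], and extend this to a pricing problem. We borrow their idea of letting the follower decode the digits of one number, with rapidly decreasing weights in the objective. Their follower is a linear program designed for the reduction. Here the constraints are those of a swing option, and the preference is not ours to choose.

Sinha [14] proves hardness for finite Stackelberg games with an entropic follower. The leader there chooses a mixed strategy over many actions, and the proof uses the exponential form of the utility.

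In economic theory, essentially arbitrary excess demand functions [3] and optimal growth policies [1] can be obtained by choosing suitable preferences. We choose only the spot price process and the contract, and the prescribed behavior results for a whole class of preferences.

Our construction uses several known ideas:

- A risk-averse agent insures fully at fair odds [12].
- Optimal positions are supported by marginal utilities ordered oppositely to the payoffs [4].
- Piecewise linear maps can compute on the digits of their argument [11].
- The scalar recursion of Sect. 3.1 is a residual network with one neuron per layer, whose approximation power is studied in [10].

### 1.4 Contribution and structure of the article

We consider a class of risk-averse buyers which includes all increasing, strictly concave utilities on the real line and all spectral functionals with a nonconstant weight function. We prove two results for this class.

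First, the demand of a single day, on an event of probability close to one, can follow any function on a grid of strikes (Theorem 1). As a consequence, if the seller faces a delivery limit at one node, testing all ticks is essentially optimal under the strong exponential time hypothesis (Corollary 1).

Second, the purely financial pricing problem is NP-hard for every buyer in the class, even if the seller makes no portfolio decisions. The acceptable set can have exponentially many components (Theorem 2 and Corollary 2).

Section 2 states the model. Section 3 turns a computation into a scenario tree, and Sect. 4 proves the two theorems.

## 2 The behavioral pricing problem with a risk-averse buyer

### 2.1 Preliminaries: trees and contracts

We use the notation of [5]. A tree of height $T$ has a finite set $\mathcal S$ of scenarios with probabilities $p_s>0$. The nodes of scenario $s$, without the root, form the set $\mathcal N_s$. Node $n$ has spot price $S_n$ and predecessor $n-$. Prices may have either sign, and all data are rational numbers written in binary.

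An exercise strategy $y$ assigns a quantity to every node that is not a leaf. It is feasible if

$$y^{(l)}\le y_n\le y^{(u)}\quad\text{for all such }n,\qquad y^{(L)}\le\sum_{n\in\mathcal N_s}y_{n-}\le y^{(U)}\quad\text{for all }s.$$

Quantities are nominated one day ahead. At strike $k$, the buyer's payoff in scenario $s$ is therefore

$$X_s(y,k)=\sum_{n\in\mathcal N_s}y_{n-}(S_n-k).$$

### 2.2 The buyer's problem

The buyer has a functional $\mathcal U:\mathbb R^{\mathcal S}\to\mathbb R$ and solves

$$\max\{\mathcal U(X(y,k)):\ y\text{ feasible}\}.\tag{1}$$

If $X_s<X_{s'}$, a *transfer from $s'$ to $s$* raises $X_s$ by $\varepsilon/p_s$ and lowers $X_{s'}$ by $\varepsilon/p_{s'}$, for some $\varepsilon>0$. A small transfer preserves the mean and reduces the risk.

**Definition 1** Let $0<\eta<1/2$, and call a scenario $o$ *typical* if $p_o\ge1-\eta$. A concave nondecreasing functional $\mathcal U$ is *$\eta$-risk averse* if the following hold at every $X$.

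- (R1) Sufficiently small transfers do not decrease $\mathcal U$.
- (R2) If $o$ is typical, then $\mathcal U$ is strictly increasing in $X_o$, and sufficiently small transfers from or to $o$ strictly increase $\mathcal U$.

A *preference* specifies a functional on every finite probability space. It is *risk averse* if all these functionals are $\eta$-risk averse for a common $\eta$.

**Proposition 1** *The following preferences are risk averse.*

(a) *$\mathcal U(X)=\mathbb E\,u(X)$, where $u:\mathbb R\to\mathbb R$ is increasing and strictly concave. Every $\eta$ is allowed.*

(b) *$\mathcal U(X)=\int_0^1\sigma(x)F_X^{-1}(x)\,dx$, where $F_X^{-1}$ is the quantile function and $\sigma$ is a nonincreasing probability density that is not a.e. constant. Every $\eta$ for which $\sigma$ is not a.e. constant on $(\eta,1-\eta)$ is allowed.*

*Proof* Concavity and monotonicity are standard. In (a), a small transfer changes $\mathcal U$ by $\varepsilon$ times the difference of two chord slopes of $u$ over disjoint intervals. This difference is positive, and $u$ is strictly increasing.

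In (b), order the scenarios by their payoffs after a small transfer. This order is also valid before the transfer. Each scenario $s$ occupies an interval $J_s\subset(0,1)$ of length $p_s$. The change of $\mathcal U$ is $\varepsilon$ times the average of $\sigma$ on $J_s$ minus its average on $J_{s'}$. This is nonnegative, because $J_s$ lies to the left of $J_{s'}$. It is positive if one of the two scenarios is typical, since $J_o\supset(\eta,1-\eta)$. The same inclusion gives strict monotonicity in $X_o$. □

Case (b) contains the average value-at-risk $AV@R_\beta$ for $0<\beta<1$, with any $\eta<\min(\beta,1-\beta)$. It also contains all its proper mixtures with the expectation.

Call $Z\in\mathbb R^{\mathcal S}$ a *marginal utility at $X$* if

$$\mathcal U(X')\le\mathcal U(X)+\sum_sp_sZ_s(X'_s-X_s)\quad\text{for all }X'.\tag{2}$$

**Proposition 2** *Let $\mathcal U$ be $\eta$-risk averse and let $o$ be typical.*

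(a) *If $Z$ is a marginal utility at $X$ and $X_s<X_{s'}$, then $Z_s\ge Z_{s'}$. The inequality is strict if $o\in\{s,s'\}$.*

(b) *If $X'\le X$ and $\mathcal U(X')=\mathcal U(X)$, then $X'_s=X_s$ for $s=o$ and for every $s$ with $X_s<X_o$.*

*Proof* For (a), apply (2) to a small transfer. For (b), take a marginal utility $Z$ at $X$, which exists by concavity. Raising one coordinate in (2) shows that $Z\ge0$ and $Z_o>0$. By (a), $Z_s>0$ whenever $X_s<X_o$. Now (2) forces $X'_s=X_s$ wherever $Z_s>0$. □

### 2.3 The seller's problem

The seller holds a fixed cash flow $B\in\mathbb R^{\mathcal S}$. This is the simplest case of the portfolio model in [5]. For a level $\alpha\in(0,1)$ and a threshold $\rho$, a strategy $y$ is *acceptable at $k$* if

$$AV@R_\alpha\big(B-X(y,k)\big)\ge\rho.$$

Here $AV@R_\alpha$ is the mean of the worst outcomes of total probability $\alpha$:

$$AV@R_\alpha(Y)=\min\Big\{\frac1\alpha\sum_s\lambda_sY_s:\ 0\le\lambda_s\le p_s,\ \sum_s\lambda_s=\alpha\Big\}.\tag{3}$$

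Let $K^{\rm opt}$ be the set of real $k$ at which some solution of (1) is acceptable. Let $K^{\rm pes}$ be the set at which all solutions are acceptable. An *acceptable set* is any $K$ with $K^{\rm pes}\subseteq K\subseteq K^{\rm opt}$, so every tie-breaking rule is covered. The *behavioral price* is $k^\star=\inf K$.

**Remark 1** Adding one constant to all spot prices and to the strike leaves all payoffs unchanged. Any instance can thus be given positive spot prices, at the cost of translating the strikes.

## 3 A scenario tree tailored to a given computation

The buyer's cumulative consumption will serve as memory. Each day the buyer faces a small fair lottery, which disappears if the nomination equals a prescribed affine function of the consumption so far. The buyer hedges this lottery as far as the daily bounds allow. The lower bound supplies the nonlinearity needed for computing.

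### 3.1 Computing with one real number

A *bend* is a map $\xi\mapsto\xi+\lambda(\xi-\xi_0)^+$. A *chain* is a finite composition of bends and invertible affine maps with rational coefficients.

The maps $|\xi|=-(\xi-2\xi^+)$, $\min(\xi,c)$ and $\max(\xi,c)$ are chains. So is every increasing piecewise linear bijection of $\mathbb R$ with rational data: factoring out a bend with the same breakpoint and slope ratio removes one breakpoint.

Let $\mathbb G_m=\{j2^{-m}:0\le j<2^m\}$. We identify a word $x_1\dots x_m$ with the binary fraction $0.x_1\dots x_m\in\mathbb G_m$.

**Proposition 3** *From a Boolean circuit for $f:\mathbb G_m\to\mathbb G_{m'}$ one can construct, in polynomial time, a chain that agrees with $f$ on $\mathbb G_m$. Moreover, $\operatorname{dist}(\cdot,\mathbb G_m)$ is a chain with $m+1$ bends.*

*Proof* We realize two operations on words of length $j\ge2$. Short words may be padded with trailing zeros.

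*Appending.* For a Boolean function $g$, the map $\xi\mapsto\xi+2^{-j-1}g(x_1,x_2)$ appends the digit $g(x_1,x_2)$. It is strictly increasing on $\mathbb G_j$. It is also a translation on each of the four blocks determined by $(x_1,x_2)$. Hence it extends to an increasing bijection with at most six breakpoints.

*Deleting.* The map $\xi\mapsto2\xi+x_1$ extends to an increasing bijection with two breakpoints. Its value is $2x_1+0.x_2\dots x_j$. Following it by $\xi\mapsto\big||\xi-1|-1\big|$ gives $0.x_2\dots x_j$, so the first digit is deleted.

Each operation uses a bounded number of factors, whose coefficients have $O(j)$ digits. Appending $x_1$ and deleting once rotates the word. Appending $x_2$, appending $x_1$, deleting twice and rotating $j-2$ times swaps the first two digits. Any permutation therefore needs only polynomially many operations.

To evaluate a gate, move its arguments to the front and append its value. At the end, move the output digits to the back and delete the others.

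For the last claim, let $P$ be an arithmetic progression with an even number of terms and centre $c$. Then $\operatorname{dist}(\xi,P)=\operatorname{dist}(|\xi-c|,P')$, where $P'=\{p-c:p\in P,\ p>c\}$ has half as many terms. After $m$ such folds one point remains, and one more absolute value gives the distance to it. □

A *program* of length $d$ is a list of rational pairs $(a_t,b_t)$, $1\le t\le d$. Its *run* on an input $x\in[0,1]$ is

$$q_1^*=x,\qquad z_t^*=a_tq_t^*+b_t,\qquad v_t^*=(z_t^*)^+,\qquad q_{t+1}^*=q_t^*+v_t^*.$$

We also put $r_t^*=v_t^*-z_t^*$. The program is *admissible* if $z_t^*\le1$ for all $t$ and $x$. It *computes* $F$ if $z_d^*=F(x)$ for all $x\in[0,1]$. Inserting steps $(0,0)$ at the front lengthens a program without changing these properties.

**Proposition 4** *Let $F$ be a chain with $j$ bends and $F\le1$ on $[0,1]$. An admissible program of length at most $2j+2$ that computes $F$ can be constructed in polynomial time.*

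*Proof* Merge consecutive affine factors and omit bends with $\lambda=0$. Choose $R\ge1$ bounding, in absolute value, all coefficients, the reciprocal slopes of the affine factors, and all intermediate values of the chain on $[0,1]$. Such an $R$ with polynomially many digits is obtained by propagating bounds along the chain. Put $\gamma_0=1/(4R^2)$.

We maintain the relation $q=\gamma\xi+\text{const}$, where $\xi$ is the current intermediate value and $\gamma\ne0$ is a known scale. Every affine function of $\xi$ is then an affine function of $q$.

The first step, $z=(1-\gamma_0)(1-x)$, gives the scale $\gamma_0$. An affine factor needs no step. It only changes the representation, and afterwards $|\gamma|\le R\gamma_0$.

A bend with coefficient $\lambda$ needs two steps. The first changes the scale to $\gamma'=\gamma_0\operatorname{sign}\lambda$, using $z=(\gamma'-\gamma)\xi+\text{const}$. The constant can be chosen so that $0\le z\le1$, because $2R|\gamma'-\gamma|\le1$. The second step uses $z=\gamma'\lambda(\xi-\xi_0)\le1$. Since $\gamma'\lambda>0$, it leads to

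$$q=\gamma'\big(\xi+\lambda(\xi-\xi_0)^+\big)+\text{const}.$$

The final step is $z=\xi$. □

### 3.2 Construction of the tree

Take one or two admissible programs of a common length $d$. Choose an integer $A\ge2$ with $|a_t|\le A-1$ and $|b_t|\le A$ throughout, and put $\Gamma=(2A)^d$. The construction has rational parameters $\pi>0$, $\Lambda\ge1$, $e$ and $\theta>0$. We always require

$$\omega:=2\theta\Gamma^2\le1,\qquad\text{so that}\qquad\sum_{j\ge1}(A-1)\theta^j\le\theta\Gamma\le\tfrac18.\tag{4}$$

*The contract.* Let $T=2d+5$ and $L=d+2$, and set

$$y^{(l)}=1,\qquad y^{(u)}=1+\Lambda,\qquad y^{(L)}=T+L,\qquad y^{(U)}=T+L+\Lambda.$$

Write $y=1+v$. The daily swing $v$ lies in $[0,\Lambda]$, and the total swing lies in $[L,L+\Lambda]$. Put

$$I=[-3\Lambda^2,1],\qquad\mu=-3\Lambda^2-\Lambda.$$

*The skeleton.* The root is node $0$. For each program, attach to the root a path with nodes $1,\dots,d$, called an *arm*. The spot price is $\mu+e$ at node $1$ and $\mu$ at the other nodes of the arm. The root and the arms form the *skeleton*. On a given arm we write

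$$q_t=v_0+\dots+v_{t-1},\qquad z_t=a_tq_t+b_t,\qquad r_t=v_t-z_t,$$

and we set $q_0=0$.

*The exits.* All other children of skeleton nodes are *exits*. The tree does not branch after an exit, so exits correspond to scenarios. Exit $s$ has spot price $\mu+c'_s$. The price on the following days is $\mu+c_s$, except that on day $T$ it is some number not exceeding $\mu+c_s$. There are two types:

- A *low* exit has $c_s\le\Lambda$, and we put $Q_s=L$.
- A *high* exit has $\mu+c_s\ge1$, and we put $Q_s=L+\Lambda$.

Let $k\in I$, and let $s$ leave the skeleton at node $t$. If the total swing in scenario $s$ is $V$, then the swing nominated after node $t$ earns at most

$$(\mu+c_s-k)(V-q_t-v_t)\le(\mu+c_s-k)(Q_s-q_t-v_t).$$

Indeed, the first factor is nonpositive at low exits and nonnegative at high exits. Adding the other payments gives

$$X_s(y,k)\le\bar X_s(v,k):=C_s-(T+Q_s)k+ev_0+(c'_s-c_s)v_t-c_sq_t.\tag{5}$$

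Here $C_s=\sum_{n\in\mathcal N_s}S_n+(\mu+c_s)Q_s$, and the term $ev_0$ is omitted if $t=0$.

The price on day $T$ is restricted only from above. We can therefore give the $C_s$ any prescribed values, up to subtraction of a common large constant $C\ge0$. Put

$$w=-C-(T+L)k,\qquad W=w+ev_0.$$

Each arm node $t$ receives two low exits, $t+$ and $t-$, of probability $\pi$ each. We choose their prices so that

$$\bar X_{t\pm}=W\pm\Lambda\theta^tr_t.\tag{6}$$

By (5), this requires $c_{t\pm}=\pm\Lambda\theta^ta_t$, which is at most $\Lambda$ by (4).

A few further exits will be specified in Sect. 4. At the root, (5) allows $\bar X_s-w$ to be any affine function of $v_0$ for a low exit. For a high exit it allows any such function minus $\Lambda k$. The further exits will always satisfy:

- (E) Their payoffs $\bar X_s$ depend on no decision other than $v_0$. One of them is a typical scenario $o$ with $c_o=c'_o=0$ and $\bar X_o=W$.

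If the parameters have polynomially many digits, the whole instance is constructed in polynomial time.

The *reduced problem* is

$$\max\{\mathcal U(\bar X(v,k)):\ 0\le v_t\le\Lambda\text{ at all skeleton nodes}\}.\tag{7}$$

**Proposition 5** *Let $k\in I$. Suppose that every solution of (7) satisfies $q_{d+1}\le L$ on each arm. Then every solution $y$ of (1) restricts to a solution $v$ of (7), and $\mathcal U(X(y,k))=\mathcal U(\bar X(v,k))$.*

*Proof* Take a solution of (7). After each exit there are at least $d+3$ days with price $\mu+c_s$, and their total capacity is at least $L+\Lambda$. On these days the total swing can be brought to exactly $Q_s$. This gives a feasible strategy with equality in (5) for all scenarios. The optimal value of (1) is thus at least that of (7). Both claims now follow from (5) and monotonicity. □

### 3.3 The buyer follows the program

**Proposition 6** *Assume (E). Let $\mathcal U$ be $\eta$-risk averse, and let $v$ solve (7). Then the following hold on each arm.*

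(a) *$|r_t|\le\Gamma(1+v_0)$ for all $t$.*

(b) *If $v_0\le1$, then $v_t$, $r_t$ and $q_{t+1}$ differ by at most $\omega$ from their values in the run on input $v_0$. In particular, $q_{d+1}\le L$.*

*Proof* We use the optimality conditions for concave programs [13, Theorems 23.9 and 27.4]. They give a marginal utility $Z$ at $\bar X(v,k)$ such that $v$ maximizes the affine function $\sum_sp_sZ_s\bar X_s(\cdot,k)$ over the box. Let $g_t$ be the partial derivative of this function with respect to $v_t$. Then

$$g_t<0\ \Rightarrow\ v_t=0,\qquad g_t>0\ \Rightarrow\ v_t=\Lambda.\tag{8}$$

Put $D_t=Z_{t+}-Z_{t-}$. For $t\ge1$, (6) and (E) give

$$g_t=\pi\Lambda\theta^t\Big(D_t-\sum_{j>t}a_j\theta^{j-t}D_j\Big).\tag{9}$$

Let $\bar r=\max_t|r_t|$ and $E=\theta\bar r$. Write $[z]$ for the projection of $z$ onto $[0,\Lambda]$. We claim that

$$|v_t-[z_t]|\le E\qquad(1\le t\le d).\tag{10}$$

This is clear if $|r_t|\le E$. Otherwise $\theta^t|r_t|>\theta^j|r_j|$ for all $j>t$. Hence $\bar X_o$ and all $\bar X_{j\pm}$ with $j>t$ lie strictly between $\bar X_{t-}$ and $\bar X_{t+}$. By Proposition 2(a), $D_t$ is nonzero and has the sign of $-r_t$, and $|D_j|\le|D_t|$ for $j>t$.

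By (4) and (9), $g_t$ also has the sign of $-r_t$. Now (8) gives either $v_t=0>z_t$ or $v_t=\Lambda<z_t$. In both cases $v_t=[z_t]$, which proves (10).

(a) From (10) we get $q_{t+1}\le Aq_t+A+E$. Therefore

$$1+E+q_t\le(2A)^{t-1}(1+E+v_0).$$

Also $|r_t|\le E+|z_t|\le A(1+E+q_t)$. It follows that $\bar r\le\frac\Gamma2(1+v_0+\theta\bar r)$. Since $\theta\Gamma\le1$, this proves (a).

(b) Now $E\le2\theta\Gamma$, and admissibility gives $v_t^*=[z_t^*]$. The maps $z\mapsto[z]$ and $z\mapsto[z]-z$ are both 1-Lipschitz. By (10),

$$\max\big(|v_t-v_t^*|,\ |r_t-r_t^*|\big)\le E+(A-1)|q_t-q_t^*|.$$

Induction yields $E+|q_t-q_t^*|\le A^{t-1}E$. All the errors are thus at most $A^dE\le\omega$. Finally, $q_{d+1}\le q_{d+1}^*+\omega\le d+2$. □

The proof uses only the order of the marginal utilities, never their size. This is why the tree does not depend on the degree of risk aversion.

## 4 Consequences for demand and prices

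### 4.1 Dependence of demand on the strike

**Theorem 1** *Let rational numbers $\eta\in(0,1/2)$ and $\varepsilon\in(0,1)$ be given, together with a Boolean circuit for $f:\mathbb G_m\to\mathbb G_{m'}$. In polynomial time one can construct a scenario tree, a swing option with daily bounds $1$ and $2$, and a node $n$ of probability at least $1-\eta$ with the following property. For every $\eta$-risk averse $\mathcal U$, every strike $k\in\mathbb G_m$ and every solution $y$ of (1),*

$$|y_n-1-f(k)|\le\varepsilon.$$

*Proof* Take a chain for $f$ from Proposition 3 and truncate its values to $[0,1]$. Proposition 4 turns it into a program. Build the tree with one arm and

$$\Lambda=1,\qquad\pi=\frac{\eta}{2d+1},\qquad e=-\pi.$$

Choose $\theta$ with $\theta\Gamma<\pi$ and $2\omega\le\varepsilon$.

Give node $d$ a third low exit $o$, of probability $1-\eta$, as in (E). Give the root one high exit $h$, of probability $\pi$, with

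$$\bar X_h=w+(1-\pi)v_0-k=W+v_0-k.$$

The buyer takes one more unit in scenario $h$ than in the others. The strike is therefore itself a source of risk, and the choice $v_0=k$ hedges it.

Let $v$ solve (7), and let $Z$ be as in the proof of Proposition 6. Then

$$\frac{g_0}{\pi}=\sum_{s\ne h}p_s(Z_h-Z_s)-\sum_{t=1}^da_t\theta^tD_t.\tag{11}$$

Since $v_0\le1$, Proposition 6(a) gives $|\bar X_s-W|\le2\theta\Gamma$ for all $s\ne h$.

Suppose that $|v_0-k|>2\theta\Gamma$. By Proposition 2(a), each difference $Z_h-Z_s$ is zero or has the sign of $k-v_0$. The difference for $s=o$ is nonzero. Let $\Delta>0$ be the largest of their absolute values, so that $|D_t|\le\Delta$.

The first sum in (11) then has absolute value at least $\pi\Delta$. The second has absolute value at most $\theta\Gamma\Delta<\pi\Delta$. So $g_0$ has the sign of $k-v_0$. This contradicts (8), because $0\le k<1$.

Hence $|v_0-k|\le2\theta\Gamma$. The value $v_d^*$ of the run is a $\Gamma$-Lipschitz function of the input, and it equals $f(k)$ on input $k$. Proposition 6(b) therefore gives

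$$|v_d-f(k)|\le\omega+2\theta\Gamma^2\le\varepsilon.$$

By Proposition 5, this applies to every solution of (1). We take $n$ to be node $d$ of the arm. □

In practice, strikes are multiples of a tick size. The seller's deliveries may also be limited by market depth [5, Remark 5]. For an $AV@R_\beta$ buyer with optimistic tie-breaking, each tick can be tested by two linear programs. The next result shows that this enumeration is essentially optimal. It assumes the strong exponential time hypothesis [6], which implies that for no $\varepsilon>0$ can satisfiability of CNF formulas in $m$ variables be decided in time $2^{(1-\varepsilon)m}$ times a polynomial in their length.

**Corollary 1** *Fix a risk-averse preference. Restrict the strike to $N$ equally spaced ticks, and let acceptability also require $y_n\le\bar y$ at one given node. Under the strong exponential time hypothesis, there is no $\varepsilon>0$ for which the existence of an acceptable tick can be decided in time $N^{1-\varepsilon}$ times a polynomial in the input length.*

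*Proof* Given a formula in $m$ variables, let $f=0$ on its satisfying assignments and $f=1/2$ elsewhere. Apply Theorem 1 with accuracy $1/8$. Take $\bar y=5/4$ and $B=0$, and take $\rho$ below all possible payoffs of the seller. The $N=2^m$ ticks form the grid $\mathbb G_m$, and the acceptable ones are exactly the satisfying assignments. □

### 4.2 The minimal acceptable strike

We return to the model of Sect. 2.3, with real strikes and no delivery limit. Theorem 1 is not sufficient here. On its tree, the seller's revenue grows with $k$ far faster than the outcome of the computation can affect it.

We therefore make the volume small in the scenarios that matter to the seller and large in one other scenario. The first nomination will then depend on the buyer's preferences, but it will still pass through all inputs as the strike varies.

**Theorem 2** *Let rational numbers $\alpha\in(0,1)$, $\eta\in(0,1/2)$ and $\delta\in(0,1/2]$ be given, together with a Boolean circuit for $\chi:\mathbb G_m\to\{0,1\}$. In polynomial time one can construct a scenario tree, a swing option, a cash flow $B$ and a threshold $\rho$ with the following properties. For every $\eta$-risk averse $\mathcal U$ and every acceptable set $K$:*

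(a) *All elements of $K$ are positive.*

(b) *If $\chi\equiv0$, then $K$ contains no $k\le1/2$.*

(c) *If $\chi$ takes the value $1$ at $N$ points, then $K\cap(0,\delta]$ has at least $N$ connected components.*

*Proof* Let $G_1$ be a chain with values in $[0,1]$ that agrees with $\chi$ on $\mathbb G_m$. It is obtained from Proposition 3 for $f=\chi/2$ by doubling and truncating. A Lipschitz bound for $G_1$ is the product of the bounds for its factors. Using it, choose $\tau>0$ such that $2\tau<2^{-m-1}$ and $G_1$ changes by at most $0.01$ over any distance up to $2\tau$. Define a second chain

$$G_2(\xi)=\min\Big(1,\ \big(2-\operatorname{dist}(\xi,\mathbb G_m)/\tau\big)^+\Big).$$

It tests whether $\xi$ is close to the grid.

Put $\kappa=\delta/10$. For $i=1,2$, take an admissible program computing $x\mapsto-1-G_i(x/\kappa-3)$, both of the same length $d$. In its run, $v_d^*=0$ and $r_d^*=1+G_i(x/\kappa-3)$.

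Build the tree with these two arms and $e=0$. Choose $\pi$, then $\theta$, then $\Lambda$ so that

$$(4d+5)\pi\le\min(\eta,\alpha,1-\alpha),\qquad\omega\le\min(\kappa,0.01),\qquad M:=\frac{\pi\Lambda\theta^d}{\alpha}\ge5(T+L+1).$$

The root receives the four exits in Table 1, with $o$ as in (E).

**Table 1** Exits at the root

| Exit $s$ | Type | Probability | $\hat X_s:=(\bar X_s-w)/\Lambda$ |
|---|---|---|---|
| $o$ | low | $1-(4d+4)\pi$ | $0$ |
| $h$ | high | $2\pi$ | $v_0-k$ |
| $\ell$ | low | $\pi$ | $-v_0$ |
| $\ell'$ | low | $\pi$ | $5\kappa-v_0$ |

Let $s_i$ be the exit $d-$ of arm $i$. Set $B_{s_1}=B_{s_2}=0$, $B_o=\Lambda$, and $B_s=2\Lambda$ for all other $s$. Finally, put

$$\rho=C+(1-2\pi/\alpha)\Lambda+3.5M.$$

Write $J=[-3\Lambda^2,1/2]$.

*Step 1: the first nomination.* Let $k\in J$, and let $v$ solve (7). With $Z$ as before,

$$\frac{g_0}{\pi\Lambda}=(Z_h-Z_\ell)+(Z_h-Z_{\ell'})-\sum_{\text{arms}}\ \sum_{t=1}^da_t\theta^tD_t.$$

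By Proposition 6(a), every exit on an arm has $|\hat X_s|\le\zeta:=\theta\Gamma(1+v_0)$. We claim that

$$\hat X_h>\max(\zeta,\hat X_{\ell'})\ \text{ and }\ \hat X_\ell<-\zeta\quad\Longrightarrow\quad v_0=0,\tag{12}$$

$$\hat X_h<\min(-\zeta,\hat X_\ell)\ \text{ and }\ \hat X_{\ell'}>\zeta\quad\Longrightarrow\quad v_0=\Lambda.\tag{13}$$

Under the assumptions of (12), Proposition 2(a) gives $\Delta:=Z_\ell-Z_h>0$, $Z_h\le Z_{\ell'}$ and $|D_t|\le\Delta$. By (4), $g_0/(\pi\Lambda)\le-\Delta+\Delta/4<0$, and (8) applies. The proof of (13) is symmetric.

If $v_0>1$, then $\zeta<v_0-1/2\le\hat X_h$, $\hat X_{\ell'}<0$ and $\hat X_\ell<-\zeta$. This contradicts (12). Hence $v_0\le1$, and so $\zeta\le\kappa$. In the same way, (12) and (13) give

$$v_0\le\tfrac52\kappa\quad\text{if }k\le0,\qquad v_0\ge4\kappa\quad\text{if }k=10\kappa=\delta.\tag{14}$$

Propositions 5 and 6(b) thus apply for all $k\in J$. Put $\xi=v_0/\kappa-3$, and let $R_i$ be the residual $r_d$ on arm $i$. These are affine functions of $v$. Every solution of (7) satisfies

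$$|R_i-1-G_i(\xi)|\le0.01\qquad(i=1,2).\tag{15}$$

*Step 2: the seller's acceptability.* Let $y$ solve (1) at $k\in J$, and put $Y=B-X(y,k)$. By (15),

$$\bar X_{s_i}=w-\Lambda\theta^dR_i<\bar X_o.$$

Propositions 5 and 2(b) show that $X=\bar X$ in the scenarios $s_1$, $s_2$ and $o$. By (3),

$$\begin{aligned}AV@R_\alpha(Y)\le\Psi&:=\frac{\pi Y_{s_1}+\pi Y_{s_2}+(\alpha-2\pi)Y_o}{\alpha}\\&=\rho+(T+L)k+M(R_1+R_2-3.5).\end{aligned}\tag{16}$$

If $k\ge0$, then $|\hat X_s|\le1$ for all $s$. Together with $X\le\bar X$, this gives $Y_{s_i}\le Y_o\le Y_s$ for all remaining $s$. Equality then holds in (16). Since $(T+L)k\le M/10$, we obtain

$$\begin{aligned}y\text{ acceptable}\ &\Longrightarrow\ R_1+R_2\ge3.4,\\ k\ge0\text{ and }R_1+R_2\ge3.5\ &\Longrightarrow\ y\text{ acceptable}.\end{aligned}\tag{17}$$

*Step 3: proof of (a) and (b).* Suppose that a solution $y$ of (1) is acceptable at $k\in J$. By (15) and (17), $R_i\ge1.39$ and $G_i(\xi)\ge0.38$ for $i=1,2$. The bound on $G_2$ places $\xi$ within $2\tau$ of some $j\in\mathbb G_m$. The bound on $G_1$ then forces $\chi(j)=1$. Moreover $k>0$, since otherwise (14) would give $\xi\le-1/2$.

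It remains to exclude $k<-3\Lambda^2$, where $\mu-k>-\Lambda$. In scenario $o$, the buyer can bring the total swing to $\max(L,v_0)$ at spot price $\mu$. This earns

$$w+(\mu-k)(v_0-L)^+\ge w-\Lambda^2.$$

These later decisions affect only $X_o$. By (R2), every solution of (1) therefore has $X_o\ge w-\Lambda^2$. Since $p_o\ge\alpha$,

$$AV@R_\alpha(Y)\le Y_o\le C+\Lambda+\Lambda^2+(T+L)k<C<\rho.\tag{18}$$

This proves (a) and (b).

*Step 4: an acceptable strike for each satisfying input.* Let $\chi(j)=1$. The solution sets of (7) are nonempty, convex and compact, and their graph over $[0,\delta]$ is closed.

Consider the strikes in $[0,\delta]$ that admit a solution with $\xi\le j$, and those that admit one with $\xi\ge j$. These two sets are closed and cover $[0,\delta]$. Both are nonempty by (14), so they have a common point $k_j$. By convexity, some solution $v$ at $k_j$ has $\xi=j$.

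Let $v'$ be any solution at $k_j$, and mark its quantities by primes. Suppose first that $|\xi'-j|\le2\tau$. The midpoint of $v$ and $v'$ is then a solution with $G_2=1$. By (15),

$$R'_2\ge2\cdot1.99-2.01=1.97.$$

This rules out $|\xi'-j|=2\tau$, where $G_2=0$. By convexity it also rules out all larger distances.

Every solution at $k_j$ thus has $|\xi'-j|<2\tau$, $R'_2\ge1.97$ and $R'_1\ge1.98$. By (17), $k_j\in K^{\rm pes}$.

*Step 5: proof of (c).* For $j\in\mathbb G_m$, let $K_j$ be the set of $k\in[0,\delta]$ at which (7) has a solution with $|\xi-j|\le2\tau$ and $R_2\ge1.3$. These sets are closed. By Step 3, they cover $K\cap[0,\delta]$.

They are also disjoint. Otherwise, at some strike, a segment of solutions with $R_2\ge1.3$ would pass through a value of $\xi$ halfway between two neighboring grid points. There $G_2=0$, contrary to (15).

A connected subset of $K\cap[0,\delta]$ therefore lies in a single $K_j$. The strikes $k_j\in K_j$ of Step 4 are positive by (a), and they lie in different components. □

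**Corollary 2** *Fix a risk-averse preference, a rational $\alpha\in(0,1)$, and either the optimistic or the pessimistic convention.*

(a) *Deciding whether there is an acceptable strike not exceeding a given bound is NP-hard, even if all spot prices are positive.*

(b) *Allow negative spot prices. Unless P = NP, no polynomial algorithm approximates $k^\star$ within any constant factor, even on instances whose acceptable strikes are all positive.*

(c) *There are instances with $O(m)$ scenarios and $O(m)$ days whose acceptable set has at least $2^m$ connected components.*

*Proof* Theorem 2 reduces circuit satisfiability to the question in (a), and Remark 1 makes the prices positive.

For (b), all sufficiently large strikes are acceptable, because $y^{(l)}=1$. So $k^\star$ is finite. It is at most $\delta$ for a satisfiable circuit and at least $1/2$ otherwise, and $\delta$ can be chosen arbitrarily small.

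For (c), take $\chi\equiv1$ and $G_1(\xi)=\min(\max(\xi,1),1)$. Propositions 3 and 4 give $d=O(m)$. The tree has $4d+4$ scenarios and $2d+5$ days. □

### 4.3 The threshold as an indifference level

So far $\rho$ has been a free input, as in the formal problem of [5]. For indifference pricing, it should equal the acceptability of the seller's position before the sale. Hardness persists under this restriction if the buyer values additional money in every scenario. This covers all utilities in Proposition 1(a) and all proper mixtures of $AV@R_\beta$ with the expectation.

**Proposition 7** *For $\eta$-risk averse functionals that are strictly increasing in every coordinate, Theorem 2 holds with the additional property $\rho=AV@R_\alpha(B)$.*

*Proof* Let $\nu=\pi/\Lambda$. Move probability $\alpha\nu$ from $o$ to a new high exit $h'$ at the root, and set $B_{h'}=0$. By the choice of $\pi$, we still have $p_o\ge\max(1-\eta,\alpha)$. Give scenario $h'$ the constant spot price $P$ defined by

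$$\nu P(T+L+\Lambda)=(1-\nu)C+3.5M.$$

Then $P\ge1$. For $k\le1/2$, strict monotonicity forces $X_{h'}=(P-k)(T+L+\Lambda)$ at every solution of (1). This payoff does not depend on the skeleton decisions, so Step 1 is unchanged.

The new threshold is $\rho'=AV@R_\alpha(B)=(1-2\pi/\alpha-\nu)\Lambda$. In Step 2, replace $\Psi$ by

$$\Psi+\nu(Y_{h'}-Y_o)=\rho'+(T+L+\pi)k+M(R_1+R_2-3.5).$$

This is again an upper bound for $AV@R_\alpha(Y)$. It is exact for $0\le k\le1/2$, where $Y_{h'}\le0\le Y_o$. Thus (17) remains valid.

For $k<-3\Lambda^2$, the inequality $Y_o<C$ from (18) gives

$$AV@R_\alpha(Y)\le\nu Y_{h'}+(1-\nu)Y_o<-3.5M<\rho'.$$

The rest of the proof is unchanged. □

### 4.4 Conclusion

Replacing the buyer's expectation by a risk-averse functional is a small change in the model, and the [LL] problem remains convex. Nevertheless, unless P = NP, no increasing, strictly concave utility on the real line and no nonconstant spectral weight gives a behavioral pricing problem that is polynomially solvable on all scenario trees. The difficulty arises with one strike, the standard volume constraints, and a seller who makes no other decision. Since expected utility is covered, it is not caused by time inconsistency.

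Our proofs use day-ahead nomination, exact optimization by the buyer, and price fluctuations on very different scales. As in [5], the buyer's decision to sign the contract is not modeled. We make no claim for the expectation, the worst-case functional or nested risk measures in general.

Methods that evaluate only a few strikes may still work well on calibrated trees. For the buyers considered here, a general guarantee for such a method would need further assumptions, for example on the spot price process.
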